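\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\KL}{KL}

\title{Hubs Need Not Destabilise Q-Learning:\\
Random Competitive Games on Irregular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outside special classes such as zero-sum games, guarantees for Q-Learning on a
network ask for more exploration as the largest degree grows. This suggests that
hubs obstruct learning. We ask whether they do so in a typical competitive game,
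with Gaussian payoffs that have correlation $\Gamma<0$ between opponents.

On every tree with $N$ agents and $n$ actions, we prove that an exploration rate
of order $\sqrt{\ln(nN)/|\Gamma|}$ gives, with high probability, a unique and
linearly stable equilibrium, whatever the degrees. This follows from a bound for
all networks in terms of an \emph{effective degree}. Competition is essential.
For fixed $n$, there are trees of maximum degree $d$ and size polynomial in $d$
on which uniqueness fails at rates of order $d^{1/4}$ if $\Gamma=0$, and
$d^{1/2}$ if $\Gamma>0$. On competitive stars we also prove global convergence,
at a rate of order $\sqrt{(n\ln n+\ln N)/|\Gamma|}$. Finally, if competitive
payoffs are centred so that uniform play is an equilibrium, then on any network
this equilibrium is linearly stable with high probability, at a rate controlled
by the densest subgraph up to a logarithm.
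\end{abstract}

\section{Introduction}

Agents who learn against one another must explore enough for their strategies to
settle. Yet exploration also moves them away from their best responses, so one
would like to know how little suffices. In weighted zero-sum network games, any
positive amount makes Q-Learning converge \citep{lps}. In games that are only
partly competitive, too little leads to cycles and chaos \citep{gf}, increasingly
so when many agents all interact \citep{sfg}.

\citet{hb} examined how a network changes this picture. They drew Gaussian
payoffs with correlation $\Gamma\in[-1,0]$ on the edges of a regular network. By
a generating functional calculation, in the limit of many actions, they found
that the required exploration grows with the number of neighbours. They proposed
norms of the adjacency matrix as a way to treat irregular networks, and later
guarantees take that form \citep{hlbp,leonte}.

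On a regular network, having many neighbours is the same as belonging to a dense
group. In a market with a few large dealers, or an organisation with a few
managers, the two are very different. We therefore ask: \emph{does an agent with
many neighbours, by itself, make a competitive game hard to stabilise?}

\paragraph{Model and Contributions}
We keep the payoff ensemble and the learning model of \citet{hb}, drop
regularity, and work with finite numbers $N$ of agents and $n$ of actions. All
results hold with high probability over the payoffs.

Our main result is that the equilibrium is unique and linearly stable once the
exploration rate exceeds a constant times $\sqrt{\kappa_\Gamma\ln(nN)}$
(Theorem~\ref{thm:main}). Here $\kappa_\Gamma$ is an effective degree, which
depends on both the network and the correlation. For $\Gamma<0$ it is at most
$(1-\Gamma^2)/|\Gamma|$ on every tree, and it obeys similar bounds on
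hierarchies and core--periphery networks. On these networks the size of the hubs
does not enter. On stars we obtain global convergence as well, at the cost of a
polynomial dependence on $n$ (Theorem~\ref{thm:star}).

We then consider all sparse networks, including planar and preferential
attachment graphs. Here we centre the payoffs, so that uniform play is an
equilibrium as in Rock--Paper--Scissors. For $\Gamma<0$ we prove that this
equilibrium is linearly stable under a condition on edge density, again with no
reference to the maximum degree (Theorem~\ref{thm:sparse}).

Lastly, we show that the effect is due to competition. For $\Gamma\ge0$ and
fixed $n$, uniqueness on trees can fail at a rate which is a power of the maximum
degree (Theorem~\ref{thm:lower}).

\paragraph{Related Work}
The statistical approach of \citet{gf}, \citet{sfg} and \citet{hb} uses methods
from physics and treats all agents as equivalent. The closest rigorous results
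are those of \citet{hlbp}. Let $d$ be the maximum degree, $\rho(G)$ the spectral
radius of the network, and $\sigma_I=\max\|A^{kl}+(A^{lk})^\top\|$ the largest
deviation of an edge from zero-sum. They prove global convergence at exploration
rates above $\sigma_Id/2$, and above $\sigma_I\rho(G)/2$ if all edges carry the
same game. \citet{leonte} apply the spectral condition to random graphs, and
name preferential attachment as a case for future work. These conditions apply
to every realisation of the payoffs. Since $\rho(G)\ge\sqrt d$, they grow at
least like $\sqrt d$. Our conditions apply to typical payoffs, and on trees they
replace this growth by a logarithm of the size.

Hubs have also been studied in linear models of ecosystems. Trees with strictly
predator--prey signs are stable for all interaction strengths \citep{qr}.
\citet{mcn} and \citet{vnc} argue that the leading eigenvalue stays bounded on
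locally tree-like graphs with such signs, and that it diverges for mixed signs.
Our ensemble has mixed signs whenever $\Gamma>-1$. \citet{baron} computes
corrections to the elliptic law caused by unequal degrees. For matrices with
independent entries, \citet{aek} and \citet{han} bound the spectral radius
through the variance profile.

We borrow three techniques. Weighting the agents of a tree is classical in the
theory of predator--prey systems. Equilibria of random systems were counted by
the Kac--Rice method in \citet{mb} and \citet{fk}. The continuity argument for
resolvents comes from proofs of local laws \citep{ey}.

\section{Preliminaries}

\subsection{Game Model}

The agents $k=1,\dots,N$ are the vertices of a simple graph with adjacency matrix
$G$ and maximum degree $d\ge1$. We write $k\sim l$ for neighbours. Each agent
has $n\ge2$ actions and a strategy $x_k$ in the simplex $\Delta_n$. Each edge
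carries two $n\times n$ payoff matrices $A^{kl},A^{lk}$. We set $m=nN$ and
collect these blocks in an $m\times m$ matrix $A$, so that the reward vector of
agent $k$ is $(Ax)_k=\sum_{l\sim k}A^{kl}x_l$.

\begin{definition}[Quantal Response Equilibrium (QRE)]
A profile $x$ is a QRE at exploration rate $T>0$ if $x_k=\sm((Ax)_k/T)$ for all
$k$, where $\sm(q)_i=e^{q_i}/\sum_je^{q_j}$.
\end{definition}

A QRE exists by Brouwer's theorem. We write $u=\one/n$ for the uniform strategy
and $\Pi$ for the orthogonal projection of $\R^n$ onto $\one^\perp$, applied
blockwise on $\R^m$. The Euclidean norm is $|\cdot|$ and the operator norm is
$\|\cdot\|$. Unless stated otherwise, $c,C>0$ are absolute constants which may
change from line to line.

\paragraph{Payoff Correlations}
For each edge and each $i,j$, the pair $(A^{kl}_{ij},A^{lk}_{ji})$ is a centred
Gaussian vector with unit variances and covariance $\Gamma$. Distinct pairs are
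independent. The game is \emph{competitive} if $\Gamma<0$, and zero-sum if
$\Gamma=-1$. Throughout, $\gamma=-\Gamma$.

\subsection{Learning Model}

The Q-Learning dynamics \citep{tuyls} are
\[
\frac{\dot x_{ki}}{x_{ki}}=(Ax)_{ki}-\langle x_k,(Ax)_k\rangle
+T\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}.
\]
In the coordinates $\theta_k=\Pi\ln x_k$ they read
\begin{equation}\tag{QLD}\label{qld}
\dot\theta=\Pi Ax-T\theta,\qquad x_k=\sm(\theta_k).
\end{equation}
The fixed points are the QRE. Put $D_k=\diag(x_k)-x_kx_k^\top$ and
$S_k=D_k^{1/2}$, and let $D,S$ be the corresponding block diagonal matrices.
Since $b^\top D_kb$ is the variance of $b$ under $x_k$,
\begin{equation}\label{eq:S}
S_k\one=0,\qquad |S_kb|\le|b|_\infty,\qquad\|S\|\le1,\qquad\tr D_k\le1.
\end{equation}
A QRE is \emph{linearly stable} if all eigenvalues of the Jacobian $\Pi AD-T$
have negative real part. It then attracts all nearby trajectories. As $\Pi AD$
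and $SAS$ have the same spectrum, the condition is that all eigenvalues of $SAS$
have real part below $T$.

\section{Statistical Analysis of Learning in Irregular Networks}

We first identify the quantity which replaces the number of neighbours, and then
state the stability results. Complete proofs are in the Appendix.

\subsection{Effective Degree}

Consider a hub $k$ and one of its neighbours $l$. Their payoffs can be written
as
\begin{equation}\label{eq:regress}
A^{kl}=-\gamma(A^{lk})^\top+\sqrt{1-\gamma^2}\,W^{kl},
\end{equation}
where $W^{kl}$ has independent standard Gaussian entries and is independent of
$A^{lk}$. For $\gamma>0$ this is a weighted zero-sum game, together with noise
which affects only the hub. Other weights divide the noise differently between
the two agents. We will see that stability is controlled by how much noise each
agent's strategy feeds into the rewards of others. The following definition
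minimises this amount.

\begin{definition}[Effective Degree]
Let $\Gamma\in[-1,0]$. Weights $w\in(0,\infty)^N$ are \emph{admissible} if
$w_k\ge\gamma w_l$ for all ordered pairs of neighbours. The effective degree is
\[
\kappa_\Gamma=\inf_{w\text{ admissible}}\ \max_l\ \sum_{k\sim l}
\Big(\frac{w_k}{w_l}-\gamma\Big).
\]
\end{definition}

Equal weights give $\kappa_\Gamma\le(1+\Gamma)d$. At $\Gamma=0$, Perron vectors
of the components give $\kappa_0\le\rho(G)$. For $\Gamma<0$ the effective degree
can be far smaller than either bound.

Call the network an \emph{$a$-hierarchy} if its agents have integer heights such
that every edge joins consecutive heights, and every agent has at most $a$
neighbours above it. Call it \emph{$a$-core--periphery} if there is a set of
agents, the core, such that each core agent has at most $a$ neighbours in the
core and each other agent has degree at most $a$. Neither definition limits $d$.
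Every tree is a $1$-hierarchy, with height equal to minus the distance from a
root.

\begin{lemma}\label{lem:kappa}
If $\Gamma<0$, then $\kappa_\Gamma\le a(1-\Gamma^2)/|\Gamma|$ on both classes of
networks.
\end{lemma}

\begin{proof}
In a hierarchy take $w_k=\gamma^{-\mathrm{height}(k)}$. A neighbour above $l$
contributes $1/\gamma-\gamma$, and a neighbour below contributes $0$. In the
second class take $w=1$ on the core and $w=\gamma$ elsewhere. Each sum then has
at most $a$ non-zero terms, each at most $1/\gamma-\gamma$.
\end{proof}

\subsection{Stability Analysis}

\begin{theorem}\label{thm:main}
Let $\Gamma\in[-1,0]$ and $T>0$. On any network, with probability at least
\[
1-Cm^7\exp(-cT^2/\kappa_\Gamma),
\]
the game has exactly one QRE, and this QRE is linearly stable. If
$\kappa_\Gamma=0$, the probability is one.
\end{theorem}

With Lemma~\ref{lem:kappa}, this answers our question.

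\begin{corollary}\label{cor:tree}
Let $\Gamma\in[-1,0)$. On an $a$-hierarchy or an $a$-core--periphery network,
the QRE is unique and linearly stable with probability at least $1-1/m$, for
each positive
\[
T\ge C\sqrt{\frac{a\,(1-\Gamma^2)\ln m}{|\Gamma|}}.
\]
In particular, this holds on every tree with $a=1$.
\end{corollary}

The noise in \eqref{eq:regress} has operator norm of order at least $\sqrt d$,
so it cannot be treated as a small perturbation. We show instead that its
independence keeps it from moving eigenvalues far to the right. A second
difficulty is that the equilibrium depends on the noise. We handle this by
counting equilibria: their expected number is close to one, and the expected
number of unstable ones is close to zero.

On a star the conclusion can be made global.

\begin{theorem}\label{thm:star}
Let $\Gamma\in[-1,0)$, let the network be a star, and let
$T\ge C\sqrt{(n\ln n+\ln N)/|\Gamma|}$. With probability at least $1-1/m$, all
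interior trajectories of \eqref{qld} converge to the same QRE.
\end{theorem}

Weights must be consistent around cycles, so Lemma~\ref{lem:kappa} does not
cover all sparse networks. Call a network \emph{$a$-sparse}, for an integer
$a\ge1$, if its edges can be oriented so that at most $a$ leave each agent.
Equivalently, any $s$ agents span at most $as$ edges \citep{hakimi}. The
\emph{centred game} has payoff matrices $A^{kl}\Pi$, that is, each row has its
mean subtracted. Uniform play is a QRE of this game for every $T$.

\begin{theorem}\label{thm:sparse}
Let $\Gamma\in[-1,0)$, let the network be $a$-sparse, and let
\[
T\ge C\sqrt{\frac{a}{|\Gamma|\,n}}\,\ln m .
\]
With probability at least $1-1/m$, uniform play is a linearly stable QRE of the
centred game.
\end{theorem}

The proof uses no weights. Each neighbour of an agent returns a signal whose
mean acts as damping, because $\Gamma<0$. The means add up linearly, whereas the
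fluctuations grow only like a square root. Thus the neighbours of a hub supply
the damping which is needed to absorb their own noise.

\subsection{Discussion}

On an $N_0$-regular network, Theorem~\ref{thm:main} asks for
$T\ge C\sqrt{(1+\Gamma)N_0\ln m}$. This has the square root dependence on $N_0$
implied by the effective dynamics of \citet{hb}, whereas the conditions of
\citet{hlbp} are linear in $N_0$. It also vanishes in the zero-sum limit. It does
not reach the scale $n^{-1/2}$ of the effective dynamics.
Theorem~\ref{thm:sparse} does reach that scale for centred games, up to the
logarithm, with the density $a$ in the place of $N_0$.

Theorems~\ref{thm:main} and~\ref{thm:sparse} concern stability near the
equilibrium. They do not exclude cycles elsewhere in the strategy space, and
Theorem~\ref{thm:sparse} does not assert uniqueness. All results are for
continuous time. A hub can oscillate quickly, so the discrete algorithm may need
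a step size which decreases with $d$.

\section{Examples and Lower Bounds}

\paragraph{Representative Networks}
Take a complete network and insert a new agent in the middle of every edge. Each
original agent has as many neighbours as before, but the network is now a
$2$-hierarchy and Corollary~\ref{cor:tree} applies. It also applies to any market
in which clients deal only with dealers, and each client with at most $a$ of
them. Planar networks are $3$-sparse. A preferential attachment network in which
each newcomer makes at most $a$ links is $a$-sparse, although its largest degree
is a power of $N$. Theorem~\ref{thm:sparse} covers both.

\paragraph{The Role of Competition}
A \emph{caterpillar} is a path of $M$ agents, each of which has $\ell$ further
neighbours of degree one. It is a tree with $N=M(\ell+1)$ and $d\le\ell+2$.

\begin{theorem}\label{thm:lower}
Fix $n\ge2$ and $\Gamma\in(-1,1]$. There is $c=c(n,\Gamma)>0$ such that the game
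on a caterpillar has more than one QRE, with probability tending to one, in each
of the following cases:
\begin{enumerate}
\item[(i)] $\Gamma<0$, $\ell=1$, $M\to\infty$ and $T=c\sqrt{\ln M}$;
\item[(ii)] $\Gamma=0$, $\ell\to\infty$, $M=\ell^n$ and $T=\ell^{1/4}$;
\item[(iii)] $\Gamma>0$, $\ell\to\infty$, $M=\ell^n$ and $T=c\,\ell^{1/2}$.
\end{enumerate}
\end{theorem}

By (i), the order $\sqrt{\ln N}$ in Corollary~\ref{cor:tree} is optimal over
trees, for fixed $n$ and $\Gamma\in(-1,0)$. Trees satisfy $\rho(G)\le2\sqrt d$,
so at $\Gamma=0$ Theorem~\ref{thm:main} asks for $T\ge Cd^{1/4}\sqrt{\ln m}$. By
(ii), the exponent $1/4$ is optimal too. On those same caterpillars, any fixed
$\Gamma<0$ lowers the requirement to order $\sqrt{\ln d}$.

\section{Conclusion}

In a random competitive game, a large number of neighbours is not in itself an
obstacle to stability. On trees, hierarchies and core--periphery networks, the
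exploration rate which gives a unique and linearly stable equilibrium does not
depend on the size of the hubs. Without negative correlation this fails, even on
trees.

Two questions remain open. The first is whether Corollary~\ref{cor:tree} holds,
up to logarithms, on all $a$-sparse networks without centring. The second is
which networks other than stars admit global convergence at comparable rates.

\appendix

\section{Random Perturbations of Skew-Symmetric Matrices}

When we count equilibria, each realisation of the payoffs is weighted by a
determinant. We therefore need an eigenvalue bound which holds under this weight.

\begin{lemma}\label{lem:det}
Let $H=H_0+H_1$ be a fixed real $m\times m$ matrix, with $H_0$ skew-symmetric
and $\|H_1\|\le T/2$. Let $Y$ have independent centred Gaussian rows $Y_v$, whose
covariances satisfy $\sum_vC_v\preceq\kappa I$ for some $\kappa>0$. Put
\[
L=\frac{T}{36\sqrt\kappa},\qquad\delta=C_0m^7e^{-L^2/4},
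\]
where $C_0$ is a sufficiently large absolute constant, and suppose
$\delta\le1/4$. Let $X=\det(T-H-Y)$, and let $\mathcal U$ be the event that $H+Y$
has an eigenvalue with real part at least $T$. Then
\[
\E|X|\le(1+4\delta)\det(T-H),\qquad
\E\big[|X|\,1_{\mathcal U}\big]\le2\delta\det(T-H).
\]
\end{lemma}

\begin{proof}
By scaling, take $T=1$. For $\re z\ge1$, the matrix $R=(z-H)^{-1}$ has norm at
most $2$. Define
\[
Q=(I-YR)^{-1},\qquad U=Q-I=YRQ,\qquad\nu(z)=\max_j|Ue_j|,
\]
with $\nu=\infty$ if the inverse does not exist. Let $Q^v$ be defined like $Q$,
with row $v$ of $Y$ set to zero. Consider the lattice
$1+\varepsilon(\mathbb Z_{\ge0}+i\mathbb Z)$, where
$\varepsilon=1/(200m^{3/2})$. Let $\Lambda$ be the set of its points within
distance $6\sqrt m$ of the spectrum of $H_0$. Then $|\Lambda|\le Cm^5$.

\emph{A good event.} Let $\mathcal A$ be the event that, for all $v$ and $j$,
\begin{equation}\label{eq:test}
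|Y_vf|\le L\,|C_v^{1/2}f|
\end{equation}
holds for $f=e_j$, and for $f=RQ^ve_j$ at each $z\in\Lambda$ where $Q^v$ exists.
These are at most $Cm^7$ conditions, and in each one $f$ is independent of $Y_v$.
Given the other rows, \eqref{eq:test} fails with probability at most
$4e^{-L^2/2}$, as one sees by treating real and imaginary parts separately.
Given the other rows, $X$ is affine in $Y_v$. It is therefore Gaussian, so its
conditional $L^2$ norm is at most twice its conditional $L^1$ norm.
Cauchy--Schwarz and a union bound give
\begin{equation}\label{eq:tilt}
\E\big[|X|\,1_{\mathcal A^c}\big]\le\delta\,\E|X|.
\end{equation}
We now work on $\mathcal A$ and show that $\mathcal U$ does not occur.

\emph{Distant points.} The conditions with $f=e_j$ give
$\|Y\|^2\le L^2\kappa m\le m$. At lattice points outside $\Lambda$ we have
$\|R\|\le1/(5\sqrt m)$, because $H_0$ is normal. Hence $\nu\le1/4$ there.

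\emph{Self-improvement.} Let $z\in\Lambda$ and suppose $\nu(z)\le1/2$. Then
$|U_{vv}|\le1/2$, and $|RQe_j|\le3$ for all $j$. By the Sherman--Morrison formula,
$Q^v$ exists and
\[
Q^ve_j=Qe_j-t\,Qe_v,\qquad t=\frac{U_{vj}}{1+U_{vv}}=Y_vRQ^ve_j.
\]
So \eqref{eq:test} gives $|t|\le L|C_v^{1/2}RQe_j|+|t|/12$, and therefore
$|U_{vj}|\le2L|C_v^{1/2}RQe_j|$. Squaring and summing over $v$ yields
$|Ue_j|\le6L\sqrt\kappa$. Thus $\nu(z)\le1/4$.

\emph{Continuity.} If $\nu(z)\le1/4$, then $\|Q(z)\|\le2\sqrt m$. For
$|z'-z|\le\varepsilon$ with $\re z'\ge1$, we have
$\|Y(R(z')-R(z))\|\le4\varepsilon\sqrt m$. So $Q(z')$ exists and
$\|Q(z')-Q(z)\|\le32\varepsilon m^{3/2}\le1/4$, which gives $\nu(z')\le1/2$.
Moving leftwards along each row of the lattice, we obtain $\nu\le1/4$ at every
lattice point, and then $\nu\le1/2$ on the whole half-plane. Hence
$z-H-Y=(I-YR)(z-H)$ is invertible for $\re z\ge1$.

It follows that $\mathcal U\subseteq\mathcal A^c$ and that $X>0$ on $\mathcal A$.
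The rows of $Y$ are independent and centred, so $\E X=\det(1-H)$. By
\eqref{eq:tilt}, $\E|X|\le\det(1-H)+2\delta\,\E|X|$. This gives the first claim,
and \eqref{eq:tilt} then gives the second.
\end{proof}

\section{Fixed Points of the System: Proof of Theorem~\ref{thm:main}}

Fix $\kappa>\kappa_\Gamma$, and choose admissible weights for which all the sums
defining $\kappa_\Gamma$ are at most $\kappa$. Take $L,\delta$ as in
Lemma~\ref{lem:det}. We show that the conclusion fails with probability at most
$C\delta$, and we may assume $\delta\le1/4$. Letting
$\kappa\downarrow\kappa_\Gamma$ then proves the theorem.

\subsection{Rescaling of Variables}

Let $\Omega=\diag(\sqrt{w_k}\,I_n)$ and $y=\Omega x$. For $k\sim l$, an entry in
block $(k,l)$ of $\Omega A\Omega^{-1}$ has variance $w_k/w_l$, and it has
covariance $-\gamma$ with the transposed entry. We may therefore realise the game
as
\[
\Omega A\Omega^{-1}=K+V.
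\]
Here $K$ is a skew-symmetric Gaussian matrix with variance $\gamma$ on the edges.
The matrix $V$ is independent of $K$. It has independent centred Gaussian entries
of variance $\tau_{kl}=w_k/w_l-\gamma\ge0$ in block $(k,l)$ for $k\sim l$, and
$\tau_{kl}=0$ otherwise. We condition on $K$ from now on.

Rows are indexed by $v=(k,i)$, and $k$ always denotes the agent of $v$. Row $V_v$
has covariance $\Sigma_k=\diag(\tau_{kl}I_n)_l$. By the choice of weights,
\begin{equation}\label{eq:cols}
\sum_k\Sigma_k\preceq\kappa I.
\end{equation}
Since $\Omega$ commutes with $S$, the matrix $SAS$ is similar to $S(K+V)S$.

Let $F_k(q)=\sqrt{w_k}\,\sm(q_k/(T\sqrt{w_k}))$, so that $F'=D/T$. The QRE are the
solutions of $y=F(Ky+Vy)$. For each $h\in\R^m$, the equation $y=F(Ky+h)$ has a
solution by Brouwer's theorem. This solution is unique. Indeed,
$\langle F(q)-F(q'),q-q'\rangle>0$ unless $F(q)=F(q')$, while for two solutions
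this inner product equals $\langle y-y',K(y-y')\rangle=0$. Call the solution
$\Psi(h)$. As $\det(T-DK)=\det(T-SKS)>0$, the implicit function theorem shows
that $\Psi$ is smooth, with
\[
\Psi'=S(T-SKS)^{-1}S.
\]
Using \eqref{eq:S}, we obtain
\begin{align}
|\Psi(h)-\Psi(h')|^2&\le T^{-2}\sum_k|h_k-h_k'|_\infty^2,\label{eq:lip}\\
\det(I-Z\Psi')&=\frac{\det(T-SKS-SZS)}{\det(T-SKS)}
\quad\text{for every matrix }Z.\label{eq:ratio}
\end{align}
The QRE correspond bijectively to the solutions of $h=V\Psi(h)$. These lie in
$\R^{\mathcal I}$, where $\mathcal I$ is the set of rows with $\Sigma_k\ne0$. If
$\mathcal I$ is empty, then $V=0$ and the theorem follows at once.

\subsection{Counting Equilibria}

Let $\bar y=\Omega(u,\dots,u)$. For $h\in\R^{\mathcal I}$, $y=\Psi(h)$ and
$v\in\mathcal I$, put
\[
s_k=|\Sigma_k^{1/2}y|,\qquad\bar s_k=|\Sigma_k^{1/2}\bar y|,\qquad
p_k=\Sigma_ky/s_k,\qquad\zeta_v=h_v/s_k .
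\]
Since $\langle u,x_l\rangle=1/n$ and $1/n\le|x_l|^2\le1$, we have
\begin{equation}\label{eq:s}
\bar y^\top\Sigma_ky=\bar s_k^2,\qquad\bar s_k\le s_k\le\sqrt n\,\bar s_k,\qquad
\bar y^\top\Sigma_kS=0.
\end{equation}
Let $\varphi$ be the standard normal density. The expected number of QRE is
\begin{equation}\label{eq:KR}
\int_{\R^{\mathcal I}}\E\Big[\,|\det(I-V\Psi'(h))|\ \Big|\ V\Psi(h)=h\Big]
\prod_{v\in\mathcal I}\frac{\varphi(\zeta_v)}{s_k}\,dh.
\end{equation}
To justify this Kac--Rice formula, write
$V_v=\tilde V_v+\beta_v\bar y^\top\Sigma_k/\bar s_k^2$ with $\beta_v=V_v\bar y$.
Then $\beta$ is a non-degenerate Gaussian vector independent of $\tilde V$. By
\eqref{eq:s}, $VS=\tilde VS$, and the equation becomes $h-\tilde V\Psi(h)=\beta$.
Apply the area formula to the smooth map on the left, against the density of
$\beta$, and then average over $\tilde V$. This counts all solutions, degenerate
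or not. Inserting an indicator in the conditional expectation counts the QRE
which are not linearly stable.

Given $V\Psi(h)=h$, the rows remain independent, and
\[
V_v=\zeta_vp_k^\top+V_v^\circ,\qquad
V_v^\circ\sim\mathcal N(0,\Sigma_k-p_kp_k^\top).
\]
Let $B=B(h)=\{v\in\mathcal I:|\zeta_v|>L\}$. Let $\bar V$ have rows
$\zeta_vp_k^\top$ for $v\in\mathcal I\setminus B$, and zero rows elsewhere.

\paragraph{Rows with small mean}
We have $p_kp_k^\top\preceq\Sigma_k$. So \eqref{eq:S} and \eqref{eq:cols} give
\[
|S\bar Vf|^2\le L^2\sum_k\langle p_k,f\rangle^2\le L^2\kappa|f|^2,
\]
and hence $\|S\bar VS\|\le T/36$. The $n$ rows of $V^\circ$ belonging to one agent
are i.i.d.\ centred Gaussian, so their joint law is invariant under orthogonal
mixing. In an orthonormal basis which diagonalises each $D_k$, the matrix
$SV^\circ S$ therefore has independent rows. Their covariances sum to at most
$S(\sum_k\tr(D_k)\Sigma_k)S\preceq\kappa I$. Apply Lemma~\ref{lem:det} in this
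basis, with $H_0=SKS$, $H_1=S\bar VS$ and $Y=SV^\circ S$. By \eqref{eq:ratio},
\begin{equation}\label{eq:small}
\E|\det(I-(\bar V+V^\circ)\Psi')|\le(1+4\delta)\det(I-\bar V\Psi').
\end{equation}
If $B$ is empty, the same bound with the indicator that linear stability fails
holds with $2\delta$ in place of $1+4\delta$.

\paragraph{Rows with large mean}
We restore the means of the rows in $B$ one at a time. Given the other rows, the
determinant has the form $\alpha+V_vg$, with $g$ in the range of $S$. By
\eqref{eq:s}, $y^\top\Sigma_kg=(y-\bar y)^\top\Sigma_kg$ and
$|\Sigma_k^{1/2}(y-\bar y)|^2=s_k^2-\bar s_k^2$. Cauchy--Schwarz gives
$\langle p_k,g\rangle^2\le(1-1/n)\,g^\top\Sigma_kg$, so
\[
\operatorname{Var}(V_v^\circ g)=g^\top\Sigma_kg-\langle p_k,g\rangle^2
\ge\langle p_k,g\rangle^2/n.
\]
Also $\E|\alpha+V_v^\circ g|\ge\frac12\operatorname{Var}(V_v^\circ g)^{1/2}$.
Restoring the mean of row $v$ thus multiplies the expected absolute determinant
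by at most $1+2\sqrt n|\zeta_v|$. For $|\zeta_v|>L$, \eqref{eq:s} gives
\[
(1+2\sqrt n|\zeta_v|)\frac{\varphi(\zeta_v)}{s_k}\le
\psi_v(h_v):=\frac{C\sqrt n\,e^{-L^2/4}}{\bar s_k}
\exp\Big(-\frac{h_v^2}{8n\bar s_k^2}\Big).
\]
Moreover $\int\psi_v\le Cne^{-L^2/4}\le\delta/m$, if $C_0$ is large enough. By
\eqref{eq:small}, the integrand of \eqref{eq:KR} is at most
\begin{equation}\label{eq:integrand}
(1+4\delta)\prod_{v\in B}\psi_v(h_v)\cdot
\Big[\det(I-\bar V\Psi')\prod_{v\in\mathcal I\setminus B}
\frac{\varphi(\zeta_v)}{s_k}\Big].
\end{equation}

\paragraph{Integration}
Fix a set $B$ and the coordinates $h_B$. On the region where $B(h)=B$, consider
the map $h_{\mathcal I\setminus B}\mapsto\zeta_{\mathcal I\setminus B}$. The
derivative of $s_k$ in $h$ is $p_k^\top\Psi'$. So the Jacobian of this map is
$\det(I-\bar V\Psi')\prod_{v\in\mathcal I\setminus B}s_k^{-1}$.

The map is injective. Indeed, if $h$ and $h'$ have the same image, then
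\[
|h_k-h'_k|_\infty\le L|s_k-s_k'|\le L|\Sigma_k^{1/2}(y-y')|.
\]
By \eqref{eq:cols} and \eqref{eq:lip}, $|y-y'|\le|y-y'|/36$. Hence $y=y'$ and
$h=h'$.

After this change of variables, the bracket in \eqref{eq:integrand} becomes a
standard Gaussian density, so it integrates to at most one. The region $B(h)=B$
thus contributes at most $(1+4\delta)(\delta/m)^{|B|}$ to \eqref{eq:KR}. Summing
over $B$,
\begin{align*}
\E\,\#\{\text{QRE}\}&\le(1+4\delta)e^\delta\le1+C\delta,\\
\E\,\#\{\text{QRE not linearly stable}\}&\le2\delta+(1+4\delta)(e^\delta-1)
\le C\delta.
\end{align*}
There is always at least one QRE, so Markov's inequality completes the proof.
\qed

\section{Convergence on Stars: Proof of Theorem~\ref{thm:star}}

Label the hub $0$, and use \eqref{eq:regress} on each edge. Let $W$ be the matrix
with $n$ rows formed by placing the $W^{0l}$ side by side. With probability at
least $1-1/(2m)$, all entries of the matrices $A^{l0}$ are at most $T$ in absolute
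value. Condition on such matrices. For $z\in\Delta_n$, let $f(z)$ list the
responses $f_l(z)=\sm(A^{l0}z/T)$ of the leaves. All its coordinates are at least
$e^{-2}/n$.

For $z,z'\in\Delta_n$ we have $f(z)-f(z')=\bar D(z,z')\,b$. Here
$b=(\Pi A^{l0}(z-z')/T)_l$ lies in a fixed subspace of dimension at most $n$, and
$\bar D$ is the average of the leaves' matrix $D$ along the segment from $z'$ to
$z$. We have $\bar D\succeq e^{-2}\Pi/n$, and $\bar D$ is $C$-Lipschitz from the
$\ell_1$ norm to the operator norm. The unit vectors in the directions
$f(z)-f(z')$ therefore lie in a $Cn$-Lipschitz image of the product of
$\Delta_n\times\Delta_n$ and the unit sphere of that subspace. This image can be
covered by $(Cn/\varepsilon)^{3n}$ balls of radius $\varepsilon$, for
$\varepsilon\le1$.

Apply Dudley's inequality and Gaussian concentration \citep{ver} to each row of
$W$. With probability at least $1-1/(2m)$, for all $z,z'$,
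\begin{equation}\label{eq:secant}
|W(f(z)-f(z'))|_\infty\le C\sqrt{n\ln n+\ln N}\,|f(z)-f(z')|
\le\sqrt\gamma\,T\,|f(z)-f(z')|.
\end{equation}

Let $\bar x$ be any QRE, so that $\bar x_l=f_l(\bar x_0)$. Along an interior
trajectory, define $z(t)\in\Delta_n$ by $\dot z=T(x_0-z)$ and $z(0)=u$. By
\eqref{qld}, $\theta_l-\Pi A^{l0}z/T$ decays like $e^{-Tt}$. Thus
$x_l=f_l(z)+o(1)$ as $t\to\infty$. With $w_0=1$ and $w_l=\gamma$, put
\[
\mathcal L=\sum_kw_k\KL(\bar x_k\|x_k),\qquad
\mathcal J=\mathcal L+\sum_kw_k\KL(x_k\|\bar x_k).
\]
Pinsker's inequality gives $\mathcal J\ge\sum_kw_k|x_k-\bar x_k|_1^2$. In the
derivative of $\mathcal L$ the weighted zero-sum terms cancel, leaving
\[
\dot{\mathcal L}=\sqrt{1-\gamma^2}\,\Big\langle x_0-\bar x_0,
\sum_lW^{0l}(x_l-\bar x_l)\Big\rangle-T\mathcal J .
\]
By \eqref{eq:secant}, the first term is at most
\[
T\,|x_0-\bar x_0|_1\Big(\gamma\sum_l|x_l-\bar x_l|^2\Big)^{1/2}+o(1)
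\le\tfrac T2\mathcal J+o(1).
\]
So $\dot{\mathcal L}\le-\frac T2\mathcal L+o(1)$, and $x(t)\to\bar x$. \qed

\section{Sparse Networks: Proof of Theorem~\ref{thm:sparse}}

Use the same orthonormal basis of $\one^\perp$ for every agent. The Jacobian at
uniform play is then $J/n-T$, where $J$ represents $\Pi A\Pi$. Index $J$ by pairs
$(k,i)$ with $i<n$, and write $v\sim i$ for two such indices if their agents are
neighbours. In the rest of this section, $v,i,j$ all denote such indices. By
orthogonal invariance, the pairs $(J_{vi},J_{iv})$ with $v\sim i$ are independent
centred Gaussians with unit variances and covariance $-\gamma$. All other entries
vanish. The graph on the indices has an orientation with out-degrees at most $an$.

Put $\eta=nT$ and $L=\eta\sqrt{\gamma/(an)}/140$. By assumption $L\ge C\ln m$,
with $C$ as large as we wish. We must show that $z-J$ is invertible for
$\re z\ge\eta$.

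Let $R=(z-J)^{-1}$ and $g_v=R_{vv}$. Let $R^v$ be the resolvent of $J$ with row
and column $v$ deleted. If $R$ exists and $g_v\ne0$, then $R^v$ exists, and for
$i,j\ne v$ the Schur complement formulas give
\begin{equation}\label{eq:schur}
\frac1{g_v}=z-\sum_{i,j\sim v}J_{vi}R^v_{ij}J_{jv},\qquad
R_{vj}=g_v\sum_{i\sim v}J_{vi}R^v_{ij},\qquad
R^v_{ij}=R_{ij}-\frac{R_{iv}R_{vj}}{g_v}.
\end{equation}
The transposed formula holds for $R_{jv}$.

\paragraph{A good event}
Take a grid of mesh at most $\eta m^{-C_1}$ in the rectangle
$\eta\le\re z\le m\eta$, $|\operatorname{Im}z|\le m\eta$, including its sides,
where $C_1$ is a large constant. We require that all entries of $J$ are at most
$L$ in absolute value. At each grid point where $R^v$ exists, we also require
\begin{align}
\Big|\sum_{i\sim v}J_{vi}R^v_{ij}\Big|^2&\le L\sum_{i\sim v}|R^v_{ij}|^2
\qquad(j\ne v),\label{eq:lin}\\
\Big|\sum_{i,j\sim v}J_{vi}R^v_{ij}J_{jv}+\gamma\sum_{i\sim v}R^v_{ii}\Big|
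&\le L\Big(\sum_{i,j\sim v}|R^v_{ij}|^2\Big)^{1/2},\label{eq:quad}
\end{align}
and the transposed form of \eqref{eq:lin}. The matrix $R^v$ is independent of row
and column $v$. By Gaussian tails and the Hanson--Wright inequality \citep{ver},
each requirement fails with probability at most $Ce^{-cL}$. There are polynomially
many in $m$, so all hold with probability at least $1-1/m$. We work on this event.

\paragraph{Self-improvement}
Define the symmetric matrix $P_{ij}=\max(|R_{ij}|,|R_{ji}|)^2/|g_ig_j|$, which has
unit diagonal. Suppose that at a grid point $R$ exists, no $g_v$ vanishes, and
\begin{equation}\label{eq:weak}
\re(1/g_v)\ge\eta/4\ \text{ for all }v,\qquad\|P-I\|\le1.
\end{equation}
We claim that in fact
\begin{equation}\label{eq:strong}
\re(1/g_v)\ge\eta/2\ \text{ for all }v,\qquad\|P-I\|\le1/2.
\end{equation}
Put $Q=2(P+P^2)$, so that $\|Q\|\le12$. Put also
$M_{vi}=|g_vg_i|\,1_{v\sim i}$ and $b_v=\sum_{i\sim v}|g_i|^2$. The last formula in
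\eqref{eq:schur} gives $|R^v_{ij}|^2\le|g_ig_j|Q_{ij}$. Together with
\eqref{eq:lin}, this yields
\begin{equation}\label{eq:P}
P_{vj}\le L(MQ)_{vj}\quad(j\ne v),\qquad
\sum_{i,j\sim v}|R^v_{ij}|^2\le12b_v.
\end{equation}
Since $|g_v|\le4/\eta$, it follows that
\[
\sum_{i\sim v}|R^v_{ii}-g_i|\le\sum_{i\sim v}|g_i|P_{vi}
\le L|g_v|\sum_{i,j\sim v}|g_i||g_j|Q_{ji}\le\frac{48Lb_v}{\eta}.
\]
Moreover $\re g_i=|g_i|^2\re(1/g_i)\ge\eta|g_i|^2/4$. Insert these bounds and
\eqref{eq:quad} in the first formula of \eqref{eq:schur}:
\[
\re\frac1{g_v}\ge\eta+\gamma\Big(\frac\eta4-\frac{48L}\eta\Big)b_v-L\sqrt{12b_v}
\ge\frac\eta2+\frac{\gamma\eta b_v}{16}.
\]
The last step uses $48L/\eta\le\eta/8$ and
$L\sqrt{12b_v}\le\eta\sqrt{\gamma b_v/8}\le\eta/2+\gamma\eta b_v/16$. This proves
the first half of \eqref{eq:strong}. It also gives
$|g_v|^{-1}\ge\eta\sqrt{\gamma b_v/8}$, and so a bound in which the degree of $v$
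does not appear:
\[
\sum_iM_{vi}^2=|g_v|^2b_v\le\frac8{\gamma\eta^2}.
\]
Now use the orientation. For a real vector $f$, two applications of
Cauchy--Schwarz give
\[
|f^\top Mf|\le2\sum_v|f_v|\sum_{i\to v}M_{vi}|f_i|
\le\frac{2\sqrt8}{\eta\sqrt\gamma}\,|f|\Big(\sum_v\sum_{i\to v}f_i^2\Big)^{1/2}
\le\frac{2\sqrt{8an}}{\eta\sqrt\gamma}\,|f|^2.
\]
All the matrices in \eqref{eq:P} are non-negative, so
$\|P-I\|\le12L\|M\|\le24\sqrt8/140<1/2$. This proves \eqref{eq:strong}.

\paragraph{Continuity}
We have $\|J\|\le mL\le m\eta/140$. So any eigenvalue with real part at least
$\eta$ lies in the rectangle. On the right side of the rectangle
$\|zR-I\|\le1/139$, which implies \eqref{eq:weak}.

Wherever \eqref{eq:strong} holds, all entries of $\eta R$ are at most $2$ in
absolute value, and $|R_{iv}|^2\le2|g_v|/\eta$. The identity
$1=zg_v-\sum_iJ_{vi}R_{iv}$ then gives $\eta|g_v|\ge cm^{-2}$. By the resolvent
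identity, moving $z$ by at most $\eta m^{-C_1}$ preserves invertibility and
changes $\eta R$ by at most $Cm^{2-C_1}$ in norm. For $C_1$ large,
\eqref{eq:weak} therefore holds at the new point. Moving leftwards along each row
of the grid gives \eqref{eq:strong} at all grid points. Hence $z-J$ is invertible
throughout the rectangle. \qed

\section{Caterpillars: Proof of Theorem~\ref{thm:lower}}

In this section constants may depend on $n$ and $\Gamma$. For an agent $k$ on the
path, let
\[
\Phi_k(z)=\frac1T\sum_{l\text{ leaf of }k}A^{kl}\sm(A^{lk}z/T),
\qquad z\in\Delta_n.
\]
After eliminating the leaves, the QRE are the fixed points of
$x_k\mapsto\sm(\Phi_k(x_k)+T^{-1}\sum_lA^{kl}x_l)$. The last sum is over the at
most two neighbours of $k$ on the path.

Let $\mathcal C_i=\{z\in\Delta_n:z_i\ge3/4\}$ and $b=\ln(3n)+4$. Call $k$
\emph{bistable} if its payoff matrices on the path have entries in $[-T,T]$, and
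\begin{equation}\label{eq:gap}
\Phi_k(z)_i-\Phi_k(z)_j\ge b\qquad
\text{for }i\in\{1,2\},\ j\ne i,\ z\in\mathcal C_i.
\end{equation}
The path then changes these gaps by at most $4$, and a gap of $\ln(3n)$ puts the
softmax in $\mathcal C_i$. So the fixed point map preserves the two disjoint
convex sets $\{x_k\in\mathcal C_1\}$ and $\{x_k\in\mathcal C_2\}$. By Brouwer's
theorem, each contains a QRE.

The events of being bistable are independent for every second agent of the path.
The condition on the path matrices is independent of \eqref{eq:gap}, and its
probability tends to one because $T\to\infty$. It thus suffices to show that
$Mp\to\infty$, where $p$ is the probability of \eqref{eq:gap}. Put
$\lambda=2b+4$. Since $z_i-z_j\ge1/2$ on $\mathcal C_i$, any vector within
$\ell_\infty$ distance $1$ of $\lambda z$ has the required gap.

(i) Suppose that $A^{lk}/T$ and $A^{kl}/T$ are entrywise within $1$ of
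$\lambda I$. If $z\in\mathcal C_i$, the leaf responds in $\mathcal C_i$, and so
\eqref{eq:gap} holds. The payoff distribution is non-degenerate, so
$p\ge e^{-CT^2}$. For small $c$ this is at least $M^{-1/2}$.

For the other two cases, expand the softmax at zero:
\[
\Phi_k(z)=\beta+Zz+r(z),\qquad\beta=\frac1T\sum_lA^{kl}u,\qquad
Z=\frac1{nT^2}\sum_lA^{kl}\Pi A^{lk}.
\]
Here $\beta\sim\mathcal N(0,\ell I/(nT^2))$. Condition \eqref{eq:gap} holds if
$|\beta|_\infty$, the entries of $Z-\lambda I$ and $\sup_z|r(z)|_\infty$ are all at
most $1/3$ in absolute value.

(ii) At $\Gamma=0$, the quadratic and cubic terms of $r$ have coefficients which
are sums of $\ell$ centred i.i.d.\ variables, divided by $T^3$ and $T^4$
respectively. They are $O(\sqrt\ell/T^3)$ in probability. The rest of $r$ is
$O(\ell/T^5)$ in probability, uniformly in $z$, because the softmax has bounded
derivatives. Both bounds tend to zero. By the central limit theorem, $Z$ converges
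in law to a matrix of independent non-degenerate Gaussians. So the conditions on
$Z$ and $r$ hold with probability bounded below. They involve only $A^{kl}\Pi$ and
$A^{lk}$, and are therefore independent of $\beta$. Hence $p\ge c'\ell^{-n/4}$ for
some $c'>0$, and $Mp\to\infty$.

(iii) Now $\sup_z|r(z)|_\infty=O(\ell/T^3)\to0$ in probability. By the law of
large numbers, $Z\to\Gamma(n-1)I/(nc^2)$, and we choose $c$ so that this limit is
$\lambda I$. The law of $\beta$ does not depend on $\ell$. So $p$ is bounded below,
and $Mp\to\infty$. \qed

\end{document}
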